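\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\alow}{\alpha_{\mathrm{low}}}

\title{Convergence of the Hybrid Quasi-Newton Projected-Gradient Method\\ without Strong Convexity, with Application to Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid method of van den Berg minimizes a convex function over a polyhedron by interleaving nonmonotone projected-gradient steps with L-BFGS steps on the current face. Its convergence is known for strongly convex objectives, a class that excludes every underdetermined Lasso problem. We show that the iterates of the same method converge to a minimizer, whenever one exists, for every real-analytic convex objective, and more generally for every smooth convex objective that is constant along the directions of its solution set. The solution set may be unbounded, and neither nondegeneracy nor an error bound is needed. The constancy condition cannot be dropped. We also give a global complexity bound that holds on arbitrary closed convex sets and involves neither the dimension nor the number of faces. For Lasso the iterates converge linearly for every matrix, at a rate independent of the observations and the radius.
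\end{abstract}

\section{Introduction}

This paper concerns the convex problem
\begin{equation}\label{Eq:Problem}
\mathop{\mathrm{minimize}}_x\quad f(x)\quad\text{subject to}\quad x\in\cC,
\end{equation}
where $f:\R^n\to\R$ is smooth and $\cC$ is, for the most part, a polyhedron. The motivating instance is Lasso,
\begin{equation}\label{Eq:Lasso}
\mathop{\mathrm{minimize}}_x\quad \tfrac12\norm{Ax-b}^2\quad\text{subject to}\quad \textstyle\sum_i w_i|x_i|\le\tau, \tag{LS$_\tau$}
\end{equation}
with positive weights $w_i$. Root-finding solvers for basis-pursuit denoise solve it for a sequence of radii $\tau$ \cite{BF}.

For these problems van den Berg \cite{Berg} combined the spectral projected-gradient method (SPG) \cite{BMR} with limited-memory BFGS (L-BFGS) steps \cite{LN} on faces of $\cC$. He proved that the iterates converge when $f$ is twice continuously differentiable with Hessian bounded above and below by positive multiples of the identity. The proof goes through the faces one at a time and gives no rate. For \eqref{Eq:Lasso} the hypothesis says that $A$ has full column rank, which never holds in compressed sensing.

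The usual ways of removing strong convexity do not apply to this method. Powell's theorem \cite{Powell}, and its recent quantitative form by Ding, Jin, Yang, and Zhou \cite{DJYZ}, treat objective values and gradients for unconstrained BFGS with full memory. For limited memory, Mannel \cite{Mannel} changes the method to skip pairs of low curvature, and obtains convergence of the iterates when $f$ is strongly convex near a cluster point. The polyhedral active-set method of Hager and Zhang \cite{HZ} attains stationarity along a subsequence, given a face solver that is assumed to do the same. Analyses based on error bounds \cite{LT} or the Kurdyka--\L ojasiewicz inequality \cite{ABS}, including the nonmonotone theory of \cite{QTPQ}, give convergence of the whole sequence. They require a decrease proportional to the squared length of each step, which unsafeguarded L-BFGS steps need not provide.

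We leave the method as it is and prove the following.
\begin{itemize}
\item The iterates converge to a minimizer whenever $f$ is constant along the directions of the solution set (Theorem~\ref{Thm:Main}). This covers all analytic convex functions, and all smooth convex problems with a unique solution. Without the condition convergence can fail, for every memory size (Theorem~\ref{Thm:Counter}).
\item The objective values obey an explicit complexity bound on any closed convex set (Theorem~\ref{Thm:Rate}). It grows linearly with the L-BFGS memory.
\item On every Lasso problem the iterates converge linearly, at a rate that is uniform in $b$ and $\tau$. The rate has the best possible order in the growth constant for this method (Section~\ref{Sec:Lasso}).
\end{itemize}

Two difficulties are particular to the hybrid method. First, each change of face can push the iterates along the solution set, and we have no bound on the total length of the steps. We control this drift with an oscillation inequality, Lemma~\ref{Lem:Osc}. It is a relative of Meshulam's boundedness theorem for products of projections \cite{Meshulam,BT} and of the oscillation inequality for reflected paths in polyhedra \cite{DW}, and its inductive proof is in their spirit. Second, the L-BFGS memory contains pairs from projected-gradient steps. These need not satisfy a Wolfe condition and can have arbitrarily small curvature. Lemma~\ref{Lem:Count} bounds their effect.

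\subsection{Paper outline}

Section~\ref{Sec:Background} recalls the method and its two components. Section~\ref{Sec:Convergence} contains the convergence theorems, followed by the lemmas they rest on. We specialize to Lasso in Section~\ref{Sec:Lasso} and conclude in Section~\ref{Sec:Conclusions}. The counterexample is constructed in Appendix~\ref{App:Counter}.

\subsection{Notations and definitions}\label{Sec:Notation}

Norms are Euclidean unless marked otherwise. For a nonempty closed convex set $\cC$ we write $\mathcal{P}$ for the projection onto $\cC$, $\cN(x)$ for the normal cone at $x$, and $\cF(x)$ for the face that has $x$ in its relative interior. The subspace parallel to $\cF(x)$, called its difference hull in \cite{Berg}, is denoted by $\cV(x)$ and is orthogonal to $\cN(x)$. The \emph{self-projection cone} at $x$ is $\cN(x)+\cV(x)$.

Let $\cX$ and $f^*$ be the solution set and optimal value of \eqref{Eq:Problem}, and define
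\[
\chi(x)=\dist(-\nabla f(x),\cN(x)),\qquad
D(u)=\sup\{\dist(x,\cX)\mid x\in\cC,\ f(x)\le f^*+u\}.
\]
For $z\in\cX$ and $\nu\in\cN(x)$, convexity gives $f(x)-f^*\le(\nabla f(x)+\nu)^T(x-z)$. Hence
\begin{equation}\label{Eq:Chi}
f(x)-f^*\le\chi(x)\dist(x,\cX).
\end{equation}

We call $L>0$ a \emph{smoothness constant} on a convex set $\Omega$ if
\begin{equation}\label{Eq:Coco}
\norm{\nabla f(x')-\nabla f(x)}^2\le L\,(\nabla f(x')-\nabla f(x))^T(x'-x)\qquad\text{for all }x,x'\in\Omega.
\end{equation}
For convex $f$, a global Lipschitz constant of $\nabla f$ has this property. The standard proof compares the linear lower bound from $x$ with the quadratic upper bound from $x'$ at the point $x'-(\nabla f(x')-\nabla f(x))/L$. It therefore also applies to bounded $\Omega$ and locally Lipschitz $\nabla f$, once $L$ exceeds both the diameter of $\nabla f(\Omega)$ and the Lipschitz constant on the unit neighborhood of $\Omega$.

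We use Hoffman's bound \cite{Hoffman} in the following form. For any matrices $G$ and $E$ there is a constant $\eta$ such that
\[
\dist(x,\{z\mid Gz\le h,\ Ez=d\})\le\eta\,(\norm{[Gx-h]_+}+\norm{Ex-d})
\]
for all $x$, and all $h,d$ for which the set is nonempty.

Along a sequence of iterates we write $g_t=\nabla f(x_t)$, $\Delta_t=f(x_t)-f^*$, and
\[
s_t=x_{t+1}-x_t,\qquad y_t=g_{t+1}-g_t,\qquad \delta_t=-g_t^Ts_t,\qquad \rho_t=y_t^Ts_t.
\]

\section{Background}\label{Sec:Background}

\subsection{The nonmonotone spectral projected-gradient method}

Fix $\beta,\gamma\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}$. A projected-gradient step sets $x_{t+1}=\mathcal{P}(x_t-\alpha_tg_t)$. The step length starts from a value in $[\alpha_{\min},\alpha_{\max}]$, and is multiplied by $\beta$ until
\begin{equation}\label{Eq:Armijo}
f(x_{t+1})\le R_t-\gamma\delta_t.
\end{equation}
Here $R_t\ge f(x_t)$ is the largest entry in a history of the most recent objective values, at most $M$ in number. SPG starts from the clipped Barzilai--Borwein value $\norm{s_{t-1}}^2/\rho_{t-1}$. Our upper bounds hold for any starting value in the interval.

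The optimality condition of the projection gives
\begin{equation}\label{Eq:Normal}
-g_t-s_t/\alpha_t\in\cN(x_{t+1}),\qquad\text{and hence}\qquad\delta_t\ge\norm{s_t}^2/\alpha_t.
\end{equation}
Let $L$ be a smoothness constant on a convex set containing $x_t$ and the trial points. Then $f(x_{t+1})\le f(x_t)-(1-L\alpha_t/2)\delta_t$, and likewise for each trial step. Backtracking therefore ends with
\[
\alpha_t\ge\alow:=\min\{\alpha_{\min},\,2\beta(1-\gamma)/L\}.
\]
From \eqref{Eq:Normal} and $\rho_t\ge0$ we get
\begin{equation}\label{Eq:ChiStep}
\chi(x_{t+1})^2\le\norm{y_t-s_t/\alpha_t}^2\le(L^2+\alpha_t^{-2})\norm{s_t}^2.
\end{equation}
Together with \eqref{Eq:Armijo} and \eqref{Eq:Normal} this yields
\begin{equation}\label{Eq:PGDecrease}
f(x_{t+1})\le R_t-c_0\,\chi(x_{t+1})^2,\qquad c_0:=\frac{\gamma}{1/\alow+L^2\alpha_{\max}}\le\frac1{2L}.
\end{equation}

\subsection{Limited-memory BFGS}

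Given a pair $(s,y)$ with $\rho=y^Ts>0$, the BFGS update of a positive definite matrix $H=B^{-1}$ is
\begin{equation}\label{Eq:BFGS}
H_+=\Big(I-\frac{sy^T}{\rho}\Big)H\Big(I-\frac{ys^T}{\rho}\Big)+\frac{ss^T}{\rho}.
\end{equation}
It is positive definite, and with $B_+=H_+^{-1}$ it satisfies \cite{NW}
\begin{equation}\label{Eq:BFGSFacts}
B_+s=y,\qquad B_+\preceq B+\frac{yy^T}{\rho},\qquad \det H_+=\frac{s^TBs}{\rho}\det H.
\end{equation}
L-BFGS with memory $N\ge1$ applies the updates of at most $N$ stored pairs, oldest first, to an initial matrix. As in \cite{Berg}, we take this matrix to be $\mu I$ with a fixed $\mu>0$. Steps must satisfy the Wolfe conditions
\begin{equation}\label{Eq:Wolfe}
f(x_{t+1})\le f(x_t)-\gamma_1\delta_t,\qquad \rho_t\ge(1-\gamma_2)\delta_t,
\end{equation}
where $0<\gamma_1<\frac12$ and $\gamma_1<\gamma_2<1$.

\subsection{The hybrid method}

The method \cite[Algorithm~2]{Berg} starts from $x_0\in\cC$ with an empty memory. Let $\Phi_t$ be an orthonormal basis of $\cV(x_t)$ that depends only on the face. Iteration $t$ is as follows.
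\begin{enumerate}
\item If the memory is nonempty, let $H_t$ be its L-BFGS matrix. Search along $-\Phi_tH_t\Phi_t^Tg_t$ for a point $x_{t+1}\in\cF(x_t)$ that satisfies \eqref{Eq:Wolfe}. On success, reset the history, so that $R_{t+1}=f(x_{t+1})$.
\item If the memory is empty, or the search fails or is abandoned, take a projected-gradient step.
\item If $\cF(x_{t+1})=\cF(x_t)$, if $-g_{t+1}$ lies in the self-projection cone at $x_{t+1}$, and if $\rho_t>0$, store the pair $(\Phi_t^Ts_t,\Phi_t^Ty_t)$ and keep the latest $N$ pairs. Otherwise empty the memory.
\end{enumerate}
The test $\rho_t>0$ only ensures that \eqref{Eq:BFGS} is defined, and always passes under the assumptions of \cite{Berg}. We put no restriction on which Wolfe step is chosen or on when the search is abandoned.

The method stops if it reaches $\cX$, in which case we regard the sequence as constant from there on. Until then $\delta_t>0$. The values $R_t$ never increase, so $f(x_t)\le f(x_0)$ for all $t$. At a quasi-Newton step we have $-g_t\in\cN(x_t)+\cV(x_t)$, and the component in $\cV(x_t)$ is $-\Phi_t\Phi_t^Tg_t$ by orthogonality. Therefore
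\begin{equation}\label{Eq:SelfProj}
\chi(x_t)\le\norm{\Phi_t^Tg_t}\qquad\text{at every quasi-Newton step.}
\end{equation}

\section{Convergence}\label{Sec:Convergence}

\subsection{Convergence of the iterates}

\begin{assumption}\label{Ass:Main}
We assume that\\
(1) $f:\R^n\to\R$ is convex and has a locally Lipschitz gradient;\\
(2) $\cC=\{x\mid Gx\le h\}$ is polyhedral and $\cX$ is nonempty; and\\
(3) there is a subspace $\cW\supseteq\cX-\cX$ such that $\nabla f(x)\perp\cW$ for all $x\in\cC$.
\end{assumption}

The method does not need to know $\cW$. Condition (3) holds in each of the following cases.
\begin{itemize}
\item The minimizer is unique, as it is in \cite{Berg}. Take $\cW=\{0\}$.
\item $f(x)=\varphi(Ax)+c^Tx$, with $\varphi$ strictly convex and $A$, $c$ arbitrary. All minimizers share the value of $Ax$, and hence of $c^Tx$. Take $\cW=\ker A\cap c^\perp$.
\item $f$ is real analytic. It is constant on the segment between two minimizers, and so on the whole line through them. A finite convex function that is constant on a line is constant on every parallel line. Take for $\cW$ the span of $\cX-\cX$.
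\end{itemize}

\begin{theorem}\label{Thm:Main}
Under Assumption~\ref{Ass:Main}, the iterates of the hybrid method converge from any $x_0\in\cC$ to a point $x_\infty\in\cX$. Moreover:
\begin{enumerate}
\item[(a)] $\norm{x_t-x_\infty}\le\Gamma\sup_{j\ge t}\dist(x_j,\cX)$ for all $t$, where $\Gamma$ depends only on $G$ and $\cW$.
\item[(b)] $f(x_t)-f^*=o(1/t)$.
\item[(c)] If $D(u)=O(u^{1/p})$ as $u\to0$, then $\norm{x_t-x_\infty}$ converges R-linearly when $p=2$, and is $O(t^{-1/(p-2)})$ when $p>2$.
\item[(d)] All but finitely many iterates lie in the face $\mathcal{E}=\arg\min_{x\in\cC}\nabla f(x_\infty)^Tx$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{Lem:Osc}, Theorem~\ref{Thm:Rate}, and Lemma~\ref{Lem:Count}, all proved below. Let $Q$ be the orthogonal projector onto $\cW^\perp$. We apply Hoffman's bound once for each subset of the constraints that can be held at equality. This gives an $\eta\ge1$, depending only on $G$ and $\cW$, such that for every face $\cF$ of $\cC$, including $\cC$ itself,
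\begin{equation}\label{Eq:Fibre}
\dist(x,\cF\cap(x'+\cW))\le\eta\norm{Q(x-x')}\qquad\text{for all }x,x'\in\cF.
\end{equation}
Fix $x^*\in\cX$. By condition (3), $f$ is constant on each set $\cC\cap(x+\cW)$, and $\cX=\cC\cap(x^*+\cW)$. Thus
\begin{equation}\label{Eq:DistQ}
\norm{Q(x-x^*)}\le\dist(x,\cX)\le\eta\norm{Q(x-x^*)}\qquad\text{for all }x\in\cC.
\end{equation}

Let $r>0$ and consider the points $x\in\cC$ with $\norm{Q(x-x^*)}=r$. None is optimal. By \eqref{Eq:Fibre}, each can be moved along $\cW$ to a feasible point within distance $\eta r$ of $x^*$, which leaves $f$ unchanged. By compactness there is an $m_r>0$ such that $f(x)-f^*\ge m_r$ at all these points. Convexity then gives $f(x)-f^*\ge m_r\norm{Q(x-x^*)}/r$ for all feasible $x$ with $\norm{Q(x-x^*)}\ge r$. It follows that $D(u)\le\eta r\max\{1,u/m_r\}$. Since $r$ is arbitrary, $D$ is finite and $D(u)\to0$ as $u\to0$.

Because $\Delta_t\le\Delta_0$, the sequence $\{Qx_t\}$ is bounded, and by Lemma~\ref{Lem:Osc} so is $\{x_t\}$. All points $\mathcal{P}(x_t-\alpha g_t)$ with $0\le\alpha\le\alpha_{\max}$ then lie in a ball. There is a smoothness constant on this ball, so Theorem~\ref{Thm:Rate} applies. The integral in \eqref{Eq:Rate} must diverge as $T\to\infty$, which forces $\Delta_T\to0$ and $\dist(x_T,\cX)\to0$. By \eqref{Eq:DistQ} and Lemma~\ref{Lem:Osc}, the iterates form a Cauchy sequence and (a) holds with $\Gamma=2\bar\Gamma$.

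Since $D(u)\to0$, the integral in \eqref{Eq:Rate} is $o(1/\Delta_T)$, which gives (b). Under the hypothesis of (c), it is $O(\log(1/\Delta_T))$ for $p=2$, and $O(\Delta_T^{-(p-2)/p})$ for $p>2$. We obtain (c) by solving for $\Delta_T$ and using (a) with $\dist(x_j,\cX)=O(\Delta_j^{1/p})$.

For (d) we follow the argument of Burke and Mor\'e \cite{BM}, and may assume that the method does not stop. A feasible $x$ lies in $\mathcal{E}$ exactly when $-\nabla f(x_\infty)\in\cN(x)$. There are finitely many normal cones, all closed. Hence there is a $\zeta>0$ such that, for large $t$, $\chi(x_t)<\zeta$ implies $x_t\in\mathcal{E}$. By \eqref{Eq:ChiStep}, every sufficiently late projected-gradient step ends in $\mathcal{E}$, and quasi-Newton steps cannot leave $\mathcal{E}$. This proves (d) if there are infinitely many projected-gradient steps. Otherwise, in the notation of \eqref{Eq:QNDecrease}, we have $\sum\lambda_t\chi(x_t)^2<\infty$, whereas $\sum\lambda_t=\infty$ by Lemma~\ref{Lem:Count}. Then $\liminf\chi(x_t)=0$, and again the iterates enter $\mathcal{E}$ and stay there.
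\end{proof}

Condition (3) cannot be omitted, even for compact level sets. We prove the following in Appendix~\ref{App:Counter}.

\begin{theorem}\label{Thm:Counter}
For every $N\ge1$ and every choice of the other parameters, there is a convex $f:\R^2\to\R$, with Lipschitz gradient and compact level sets, on which the hybrid method with $\cC=\R^2$ and suitable Wolfe steps generates a sequence with two accumulation points.
\end{theorem}

\subsection{Movement along the solution set}

The objective gives no control over movement along $\cW$. The next lemma bounds this movement by the diameter, rather than the length, of the path in $\cW^\perp$.

\begin{lemma}\label{Lem:Osc}
Under Assumption~\ref{Ass:Main} there is a constant $\bar\Gamma$, depending only on $G$ and $\cW$, such that
\[
\norm{x_b-x_a}\le\bar\Gamma\max_{a\le i,j\le b}\norm{Q(x_i-x_j)}\qquad\text{for all }a\le b.
\]
\end{lemma}

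\begin{proof}
Let $\mathcal{D}_t=\cC$ if step $t$ is a projected-gradient step, and $\mathcal{D}_t=\cF(x_t)$ otherwise. We first show that $x_{t+1}$ is the point of $\mathcal{D}_t\cap(x_{t+1}+\cW)$ nearest to $x_t$.

For a projected-gradient step, $x_{t+1}$ minimizes $\norm{z-x_t}^2+2\alpha_tg_t^Tz$ over $z\in\cC$. The second term is constant on $x_{t+1}+\cW$, and the claim follows.

For a quasi-Newton step it suffices to show that $s_t\perp\cW\cap\cV(x_t)$. Take $v$ in this subspace, and put $\Phi=\Phi_t$ and $\hat v=\Phi^Tv$. Consider the steps taken since the memory was last empty. Their reduced gradients $\Phi^Tg_j$ are orthogonal to $\hat v$, because $g_j\perp v$. We show by induction that the reduced steps $\Phi^Ts_j$ are as well. A stored projected-gradient step has $\Phi^Ts_j=-\alpha_j\Phi^Tg_j$ by \eqref{Eq:Normal}. At a quasi-Newton step all stored vectors are orthogonal to $\hat v$, so $H_j\hat v=\mu\hat v$ by \eqref{Eq:BFGS}, and $\hat v^TH_j\Phi^Tg_j=0$. This proves the claim.

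Scale the rows of $G$ to unit norm, and let $G_I$ consist of the rows indexed by $I$. The claim has two consequences:
\begin{equation}\label{Eq:StepFacts}
\norm{s_t}\le\eta\norm{Qs_t},\qquad
s_t\perp\cW\cap\ker G_I\ \text{ if $I$ contains all constraints active at $x_{t+1}$.}
\end{equation}
The first follows from \eqref{Eq:Fibre}. The second holds because a small move from $x_{t+1}$ in any direction of $\ker G_I$ stays in $\cF(x_{t+1})\subseteq\mathcal{D}_t$.

On the orthogonal complement of $\cW\cap\ker G_I$, the function $\max\{\norm{Qu},\norm{G_Iu}_\infty\}$ is a norm. After increasing $\eta$ we may therefore assume that, for every $I$,
\begin{equation}\label{Eq:NormEquiv}
\norm{u}\le\eta\max\{\norm{Qu},\norm{G_Iu}_\infty\}\qquad\text{for all }u\perp\cW\cap\ker G_I.
\end{equation}

Let $I(a,b)$ be the set of constraints active at one or more of $x_{a+1},\ldots,x_b$, and let $\epsilon$ be the maximum in the statement. Define $\Gamma_0=1$ and $\Gamma_k=\eta(\Gamma_{k-1}+\eta)$. We prove by induction on $k$, for all $a\le b$ at once, that $|I(a,b)|\le k$ implies $\norm{x_b-x_a}\le\Gamma_k\epsilon$. Put $I=I(a,b)$ and $u=x_b-x_a$. By \eqref{Eq:StepFacts}, $u\perp\cW\cap\ker G_I$. For $k=0$ this gives $u=Qu$, as required.

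Now let $k\ge1$ and $i\in I$. Let $t$ and $t'$ be the first and last indices in $(a,b]$ at which constraint $i$ is active. Both $I(a,t-1)$ and $I(t',b)$ are subsets of $I\setminus\{i\}$. The induction hypothesis and \eqref{Eq:StepFacts} give
\[
\norm{x_t-x_a}\le(\Gamma_{k-1}+\eta)\epsilon,\qquad\norm{x_b-x_{t'}}\le\Gamma_{k-1}\epsilon.
\]
The slacks of constraint $i$ at $x_a$ and $x_b$ thus both lie in $[0,(\Gamma_{k-1}+\eta)\epsilon]$. Hence $\norm{G_Iu}_\infty\le(\Gamma_{k-1}+\eta)\epsilon$, and \eqref{Eq:NormEquiv} gives $\norm{u}\le\Gamma_k\epsilon$. The lemma follows by taking $k$ to be the number of rows of $G$.
\end{proof}

\subsection{Convergence of the objective values}

Neither polyhedrality nor condition (3) is used in the remainder of this section. Given $L$, define
\begin{gather*}
\Lambda=\frac1\mu+NL,\qquad
K_0=\frac{2\Lambda}{1-\gamma_2}+\frac8\alow+8\Lambda L\alpha_{\max},\qquad K=(1+\mu L)K_0,\\
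K_*=\frac K{\gamma_1}+\frac{4M}{c_0}\big(1+\log(K\alpha_{\max})\big).
\end{gather*}
For fixed $L$, $\mu$, and line-search constants we have $K_*=O(N+M\log(2N))$.

\begin{theorem}\label{Thm:Rate}
Let $\cC$ be any closed convex set and let $f$ be convex and differentiable, with $\cX\ne\emptyset$ and $D(\Delta_0)<\infty$. Let $L$ be a smoothness constant on a convex set that contains all points $\mathcal{P}(x_t-\alpha g_t)$ with $0\le\alpha\le\alpha_{\max}$. Then, for every $T$ with $\Delta_T>0$,
\begin{equation}\label{Eq:Rate}
T\le K_*\int_{\Delta_T}^{\Delta_0}\max\Big\{\frac1{Lu},\ \frac{D(u)^2}{u^2}\Big\}\,du.
\end{equation}
In particular, $\Delta_T\le K_*\max\{\Delta_0/L,\,D(\Delta_0)^2\}/T$ for $T\ge1$.
\end{theorem}

\begin{proof}
The function $D$ is nondecreasing. Moving a point toward its nearest minimizer shows that $D(\theta u)\ge\theta D(u)$ for $\theta\in(0,1]$. Consequently $\psi(u)=\min\{Lu,u^2/D(u)^2\}$ is nondecreasing on $(0,\Delta_0]$, and $\psi(u')\le4\psi(u)$ for $u\le u'\le2u$. By \eqref{Eq:Chi} we have $\chi(x_t)^2\ge\psi(\Delta_t)$. Put
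\[
\Theta(u)=\int_u^{\Delta_0}\frac{dv}{\psi(v)},\qquad E_t=R_t-f^*.
\]
Then $\Theta(E_t)$ is nondecreasing in $t$, starts at zero, and is at most $\Theta(\Delta_t)$.

For a quasi-Newton step, define the effective step length $\lambda_t=\delta_t/\norm{\Phi_t^Tg_t}^2$. By \eqref{Eq:Wolfe} and \eqref{Eq:SelfProj},
\begin{equation}\label{Eq:QNDecrease}
\Delta_t-\Delta_{t+1}\ge\gamma_1\lambda_t\chi(x_t)^2\ge\gamma_1\lambda_t\psi(\Delta_t).
\end{equation}
Since $E_{t+1}=\Delta_{t+1}$, this gives $\Theta(E_{t+1})\ge\Theta(E_t)+\gamma_1\lambda_t$. Summing over the set $\mathcal{Q}$ of quasi-Newton steps $t<T$, we obtain
\begin{equation}\label{Eq:SumQN}
\gamma_1\sum_{t\in\mathcal{Q}}\lambda_t\le\Theta(\Delta_T).
\end{equation}

For a projected-gradient step we have $\Theta(\Delta_{t+1})-\Theta(E_t)\ge(E_t-\Delta_{t+1})/\psi(E_t)$. If $E_t\le2\Delta_{t+1}$, this is at least $c_0/4$ by \eqref{Eq:PGDecrease}. Otherwise it is at least $1/(2L)\ge c_0/4$. It follows that $\Theta(\Delta_i)\ge\Theta(E_t)+c_0/4$ for all $i>t$. Indeed, later projected-gradient steps satisfy the same estimate with a reference value that is no larger, and quasi-Newton steps decrease $f$. Hence $\Theta(E_i)\ge\Theta(E_t)+c_0/4$ for $i\ge t+M$. Let $P$ be the number of projected-gradient steps $t<T$. Applying these estimates to every $M$-th one, starting with the first, gives
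\begin{equation}\label{Eq:SumPG}
\frac{c_0}{4}\Big\lceil\frac PM\Big\rceil\le\Theta(\Delta_T).
\end{equation}
Substituting \eqref{Eq:SumQN} and \eqref{Eq:SumPG} in Lemma~\ref{Lem:Count} below gives $T\le K_*\Theta(\Delta_T)$, which is \eqref{Eq:Rate}. For the last claim, bound the integrand by $\max\{\Delta_0/L,D(\Delta_0)^2\}/u^2$.
\end{proof}

\subsection{Quasi-Newton over a face}

We have no lower bound on an individual $\lambda_t$. Instead we bound their geometric mean by following a determinant, as Powell did for full memory \cite{Powell}. The argument has to account for discarded pairs, and for stored pairs that violate \eqref{Eq:Wolfe}.

\begin{lemma}\label{Lem:Count}
In the setting of Theorem~\ref{Thm:Rate} and its proof,
\[
T\le K\sum_{t\in\mathcal{Q}}\lambda_t+P\,\big(1+\log(K\alpha_{\max})\big).
\]
\end{lemma}

\begin{proof}
Split the steps $t<T$ into runs, starting a new run whenever the memory is empty. Take a run that contains a quasi-Newton step, cut it after the last such step, and number its steps $j=0,\ldots,k-1$. They all lie in one face, with basis $\Phi$, and all have $\rho_j>0$.

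We work in reduced coordinates. Put $p_j=\Phi^Tg_j$, and write $s_j$, $y_j$ for $\Phi^Ts_j$, $\Phi^Ty_j$. This preserves $\delta_j$, $\rho_j$, and the inequality $\norm{y_j}^2\le L\rho_j$. Let $B_j=H_j^{-1}$, with $H_0=\mu I$. By \eqref{Eq:BFGSFacts}, $B_j\preceq\Lambda I$. For steps of either type define
\[
\lambda_j=\frac{\delta_j}{\norm{p_j}^2},\qquad\theta_j=\frac{\rho_j}{\delta_j},\qquad r_j=\frac{p_j^TB_jp_j}{\norm{p_j}^2}.
\]
A projected-gradient step in the run has $s_j=-\alpha_jp_j$ by \eqref{Eq:Normal}, so $\lambda_j=\alpha_j$ and $s_j^TB_js_j=\delta_j\lambda_jr_j$. A quasi-Newton step has $s_j^TB_js_j=\delta_j^2/(p_j^TH_jp_j)\le\delta_j\lambda_jr_j$, by the Cauchy--Schwarz inequality. Lemma~\ref{Lem:Det} below therefore gives
\begin{equation}\label{Eq:Product}
(1+\mu L)^{-k}\le\prod_{j=0}^{k-1}\frac{s_j^TB_js_j}{\rho_j}\le\prod_{j=0}^{k-1}\frac{\lambda_jr_j}{\theta_j}.
\end{equation}

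The ratio $\theta_j$ can be arbitrarily small, but then the next gradient is a direction of low curvature for the model. More precisely, we claim that
\begin{equation}\label{Eq:Cyclic}
r_{j+1}\le K_0\theta_j\quad(0\le j\le k-2),\qquad r_0\le K_0\theta_{k-1}.
\end{equation}
When $\theta_j\ge(1-\gamma_2)/2$ this follows from $r_i\le\Lambda$. By \eqref{Eq:Wolfe}, that covers all quasi-Newton steps, including step $k-1$. In the remaining case, step $j$ is a projected-gradient step with $\theta_j<\frac12$. Then $p_{j+1}^Tp_j=(1-\theta_j)\norm{p_j}^2$, so $\norm{p_{j+1}}\ge\norm{p_j}/2$. The secant equation gives $p_j^TB_{j+1}p_j=\rho_j/\alpha_j^2$, and $y_j^TB_{j+1}y_j\le\Lambda L\rho_j$. Using $p_{j+1}=p_j+y_j$ and $\rho_j=\theta_j\alpha_j\norm{p_j}^2$, we find
\[
r_{j+1}\le\frac{8\rho_j(\alpha_j^{-2}+\Lambda L)}{\norm{p_j}^2}=8\theta_j\Big(\frac1{\alpha_j}+\Lambda L\alpha_j\Big)\le K_0\theta_j.
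\]

Combining \eqref{Eq:Product} and \eqref{Eq:Cyclic} gives $\sum_j\log(K\lambda_j)\ge0$. Each projected-gradient step contributes at most $\log(K\alpha_{\max})$, which is positive. Summing over the runs and using $z\ge1+\log z$, we obtain
\[
K\sum_{t\in\mathcal{Q}}\lambda_t\ge|\mathcal{Q}|+\sum_{t\in\mathcal{Q}}\log(K\lambda_t)\ge|\mathcal{Q}|-P\log(K\alpha_{\max}).
\]
The result follows from $T=|\mathcal{Q}|+P$.
\end{proof}

\begin{lemma}\label{Lem:Det}
Let the pairs $(s_j,y_j)$, $0\le j<k$, satisfy $\rho_j>0$ and $\norm{y_j}^2\le L\rho_j$. Let $H[a,b]$ be the result of updating $\mu I$ with pairs $a,\ldots,b-1$. Then, for $a<b$,
\begin{equation}\label{Eq:Drop}
H[a+1,b]\preceq(1+\mu L)H[a,b],\qquad\det H[a+1,b]\le(1+\mu L)\det H[a,b].
\end{equation}
Moreover, with $B_j=H[\max\{0,j-N\},j]^{-1}$ we have $\prod_{j<k}(s_j^TB_js_j/\rho_j)\ge(1+\mu L)^{-k}$.
\end{lemma}

\begin{proof}
Let $v=y_a/\norm{y_a}$ and $\kappa=\mu L/(1+\mu L)$. By \eqref{Eq:BFGSFacts}, $H[a,a+1]^{-1}\preceq\mu^{-1}I+Lvv^T$, and so $H[a,a+1]\succeq\mu(I-\kappa vv^T)$. By \eqref{Eq:BFGS}, the remaining updates together act as a map $H\mapsto\Pi H\Pi^T+S$ with $S\succeq0$. For $z=\sqrt\mu\,\Pi v$ we therefore have
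\[
H[a,b]\succeq H[a+1,b]-\kappa zz^T,\qquad zz^T\preceq\mu\Pi\Pi^T\preceq H[a+1,b].
\]
These give the first inequality in \eqref{Eq:Drop}. They also give the second, because the rank-one term multiplies the determinant by $1-\kappa z^TH[a+1,b]^{-1}z\ge1-\kappa$.

Now pass from $H[0,0]=\mu I$ to $H[k,k]=\mu I$ by adding and discarding pairs as L-BFGS does, and finally discarding those that remain. Adding pair $j$ multiplies the determinant by $s_j^TB_js_j/\rho_j$. Each of the $k$ removals multiplies it by at most $1+\mu L$. The product of all factors is one, which proves the last claim.
\end{proof}

\section{Application to Lasso}\label{Sec:Lasso}

\subsection{Linear convergence}

Consider first a general convex quadratic $f(x)=\frac12\norm{Ax-b}^2+c^Tx$ over a polyhedron. Let $x^*\in\cX$ and $g^*=\nabla f(x^*)$. For feasible $x$,
\begin{equation}\label{Eq:Quadratic}
f(x)-f^*=\tfrac12\norm{A(x-x^*)}^2+(g^*)^T(x-x^*),
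\end{equation}
where both terms are nonnegative. The solution set consists of the feasible points where both vanish, and Hoffman's bound gives $D(u)=O(\sqrt u+u)$. This argument is standard; see \cite{LT,NNG}. By Theorem~\ref{Thm:Main}(c), the iterates thus converge R-linearly on every convex quadratic program that has a solution. For Lasso the constants are uniform.

\begin{theorem}\label{Thm:Lasso}
Let $A\ne0$ be any matrix and let $L=\norm{A}^2$. There are constants $\sigma,\Gamma>0$, depending only on $A$ and $w$, such that for all $b$, all $\tau>0$, and all feasible $x_0$, the hybrid method on \eqref{Eq:Lasso} converges to a solution $x_\infty$ with
\[
\Delta_t\le\Delta_0\exp\Big(-\frac{\sigma t}{2K_*}\Big),\qquad
\norm{x_t-x_\infty}\le\Gamma\sqrt{\frac{2\Delta_0}\sigma}\,\exp\Big(-\frac{\sigma t}{4K_*}\Big).
\]
\end{theorem}

\begin{proof}
The feasible set is $\{x\mid Gx\le\tau\mathbf{1}\}$, where the rows of $G$ are the vectors $(\pm w_1,\ldots,\pm w_n)$. Assumption~\ref{Ass:Main} holds with $\cW=\ker A$, and $\cX=\{x\in\cC\mid Ax=Ax^*\}$. By Hoffman's bound there is a $\sigma\in(0,L]$, depending only on $A$ and $G$, such that $\norm{A(x-x^*)}^2\ge\sigma\dist(x,\cX)^2$ on $\cC$. By \eqref{Eq:Quadratic}, $D(u)^2\le2u/\sigma$. The integrand in \eqref{Eq:Rate} is then at most $2/(\sigma u)$, which gives the first bound. The second follows from Theorem~\ref{Thm:Main}(a).
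\end{proof}

The order of the exponent in $\sigma$ cannot be improved. Let $\gamma\le\frac12$, let $\alpha_0$ be the first trial step length, and choose $\sigma\in(0,1/\alpha_0)$ and $L=2/\alpha_0-\sigma$. Take
\[
A=\operatorname{diag}(\sqrt\sigma,\sqrt L),\quad w=(\sigma,L),\quad\tau=2,\quad x^*=(2/\sigma,0),\quad b=Ax^*.
\]
The points $x_t=x^*+(1-\alpha_0\sigma)^t(-1/\sigma,(-1)^t/L)$ satisfy $x_{t+1}=x_t-\alpha_0g_t$. At each of them the exact line-search step length is $\alpha_0$, so \eqref{Eq:Armijo} holds, and the Barzilai--Borwein value is $\alpha_0$ as well. The points alternate between two edges of the ball, so the memory stays empty. They are therefore the iterates of the hybrid method. We have $\Delta_t=(1-\alpha_0\sigma)^{2t}\Delta_0$, whereas $K_*$ remains bounded as $\sigma\to0$.

\subsection{Stopping criteria}

The implementation in \cite{Berg} monitors the duality gap obtained from the residual $r=b-Ax$, namely
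\[
\norm{r}^2-r^Tb+\tau\max_i|(A^Tr)_i|/w_i=\max_{z\in\cC}\nabla f(x)^T(x-z).
\]
For $z\in\cC$ we have $\nabla f(x)^T(x-z)\le(g^*)^T(x-x^*)+\norm{A(x-x^*)}\norm{A(x-z)}$. By \eqref{Eq:Quadratic}, the gap at $x_t$ is therefore at most
\[
\Delta_t+2\tau\sqrt{2\Delta_t}\,\max_i\norm{a_i}/w_i,
\]
where $a_i$ are the columns of $A$. Every Lasso subproblem in the root-finding scheme thus reaches a gap of $\epsilon$ in $O((K_*/\sigma)\log(1/\epsilon))$ iterations. The data $b$, $\tau$, and $x_0$ enter only through the logarithm.

\section{Conclusions}\label{Sec:Conclusions}

The hybrid method needs neither strong convexity nor additional safeguards. Its objective values obey a global complexity bound, and on polyhedra its iterates converge whenever the objective is constant along the directions of the solution set. This includes Lasso with an arbitrary matrix, where the convergence is linear.

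Some questions remain. Our estimate of $\Gamma$ is exponential in the number of constraints, although it affects only a prefactor and not the rate. We do not know whether the factor $N$ in $K_*$ is necessary, or whether the iterates converge on nonpolyhedral sets under condition (3). Finally, the analysis uses the fixed initial matrix $\mu I$ of \cite{Berg}, and does not cover rescaling at every iteration.

\appendix
\section{Proof of Theorem~\ref{Thm:Counter}}\label{App:Counter}

We prescribe the iterates and then fit a function to them, an approach used for other methods by Bolte and Pauwels \cite{BP}. We rely on the following theorem of Azagra, Le Gruyer, and Mudarra \cite{ALM}. Suppose that an arbitrary family $(x_i,f_i,g_i)$ satisfies
\begin{equation}\label{Eq:Interp}
d_{ij}:=f_j-f_i-g_i^T(x_j-x_i)\ge\frac1{2L}\norm{g_i-g_j}^2\qquad\text{for all }i,j.
\end{equation}
Then there is a convex $f$ with $L$-Lipschitz gradient such that $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.

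\subsection{Construction of the objective}

Let $\omega>0$ be small, let $\alpha_0$ be the first trial step length, and fix $\gamma'\in(\gamma,1)$. Put $v=(1,-4)$ and $S_t=\operatorname{diag}((2/3)^{t-2},(-1)^t)$. With $\epsilon_t\in[0,\sqrt\omega]$ to be chosen later, define
\begin{align*}
x_t&=S_t(1,1),& g_t&=\omega^tS_t^{-1}(1,\tfrac14+\epsilon_t),& f_t&=\omega^t/2\qquad(t\ge2),\\
x_1&=x_2+2v,& g_1&=\omega v,& f_1&=20\omega,\\
x_0&=x_1+\alpha_0v,& g_0&=v,& f_0&=17\gamma'\alpha_0.
\end{align*}
Below, $c$ and $C$ denote positive constants that do not depend on the indices, on $\omega$, or on the $\epsilon_t$. The symbol $\asymp$ denotes equality up to such constants.

We claim that $d_{ij}\ge c\,\omega^{\min\{i,j\}}$ for $i\ne j$ and small $\omega$. There are three cases.
\begin{itemize}
\item For $2\le i<j$ and $k=j-i$,
\[
-g_i^T(x_j-x_i)=\omega^i\big[1-(\tfrac23)^k+(\tfrac14+\epsilon_i)(1-(-1)^k)\big]\ge\tfrac59\omega^i,
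\]
so $d_{ij}\ge\omega^i/18$.
\item For $j\ge2$ we have $v^T(x_j-x_1)\le8-34=-26$. This gives $d_{1j}\ge6\omega$ for $j\ge2$, and $d_{0j}\ge17(1-\gamma')\alpha_0$ for $j\ge1$.
\item For $j<i$ we have $f_j\ge c\,\omega^j$, whereas $f_i+|g_i^T(x_j-x_i)|\le C\omega^j(3\omega/2)^{i-j}$.
\end{itemize}
Also $\norm{g_t}^2\le C(3\omega/2)^{2t}\le C\omega^t$. Hence \eqref{Eq:Interp} holds with an $L$ that does not depend on $\omega$ or the $\epsilon_t$.

Since $g_t\to0$, the two accumulation points $(0,\pm1)$ minimize the interpolant. We add to it the squared distance to a ball containing all $x_t$. This makes the level sets compact and leaves the prescribed data unchanged.

\subsection{Verification of the iterates}

For small $\omega$, the step from $x_0$ to $x_1$ is an accepted projected-gradient step, with $\rho_0>0$. For $t\ge1$ we have $g_{t+1}^Ts_t\ge0$. We also have $f_t-f_{t+1}\ge\delta_t/2$, because $\delta_1=34\omega$ and $\delta_t=(\frac56+2\epsilon_t)\omega^t$ for $t\ge2$. These steps therefore satisfy \eqref{Eq:Wolfe}, and as $\cC=\R^2$ every pair is stored.

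It remains to make $s_t$ a positive multiple of $-H_tg_t$. For $t=1$ this holds because $H_1v=\alpha_0v/(1-\omega)$. For $t\ge2$ we choose $\epsilon_t$ inductively, while maintaining the bound
\begin{equation}\label{Eq:Induct}
\norm{S_t^{-1}H_{t-1}S_t^{-1}}\le C_1\omega^{2-t}.
\end{equation}
For $t=2$ the bound holds when $C_1$ is large enough, since $H_1$ has eigenvalues $\mu$ and $\alpha_0/(1-\omega)$.

Write $y=y_{t-1}$, $\rho=\rho_{t-1}$, $\xi=g_t^Ts_{t-1}$, and $\phi=-y^Ts_t$, all regarded as functions of $\epsilon_t$. We have $s_t=S_t(-\frac13,-2)$ and
\begin{align*}
s_{t-1}&=S_t(-\tfrac12,2),& g_{t-1}&=\omega^{t-1}S_t^{-1}(\tfrac23,-\tfrac14-\epsilon_{t-1})&&(t\ge3),\\
s_1&=4S_2(-\tfrac12,2),& g_1&=\omega S_2^{-1}(1,-4).
\end{align*}
It follows that $\xi\asymp\epsilon_t\omega^t$ and $\rho\asymp\phi\asymp\omega^{t-1}$. For small $\omega$, the matrix with columns $\omega^{-t}S_tg_t$ and $\omega^{1-t}S_ty$ and its inverse both have norm at most $C$.

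The direction $d=-H_tg_t$ satisfies $y^Td=-\xi$ and $g_t^Td=-g_t^TH_tg_t$. Since $y$ and $g_t$ span the plane, $d$ is a positive multiple of $s_t$ provided that
\begin{equation}\label{Eq:Match}
g_t^TH_tg_t=\xi\delta_t/\phi.
\end{equation}
The matrix $H_t$ is the update, by pair $t-1$, of a matrix $\tilde H$ that equals $H_{t-1}$ with its oldest pair possibly removed. By \eqref{Eq:Drop}, $\tilde H\preceq(1+\mu L)H_{t-1}$. The vector $q=g_t-(\xi/\rho)y$ satisfies $\norm{S_tq}\le C\omega^t$. From \eqref{Eq:BFGS} and \eqref{Eq:Induct} we get
\[
0<g_t^TH_tg_t=q^T\tilde Hq+\xi^2/\rho\le C(C_1+1)\,\omega^{t+2}.
\]
The right-hand side of \eqref{Eq:Match} vanishes at $\epsilon_t=0$, and is at least $c\,\omega^{t+3/2}$ at $\epsilon_t=\sqrt\omega$. Both sides are continuous in $\epsilon_t$. If $\omega$ is small enough in terms of $C_1$, there is thus an $\epsilon_t$ that solves \eqref{Eq:Match}.

For this choice, \eqref{Eq:Match} gives $g_t^TH_tg_t\le C\omega^{t+1}$, and the secant equation gives $y^TH_ty=\rho\le C\omega^{t-1}$. Evaluating the positive definite form $S_t^{-1}H_tS_t^{-1}$ on the two columns above shows that its norm is at most $C'\omega^{1-t}$, with $C'$ independent of $C_1$. Hence \eqref{Eq:Induct} holds for $t+1$ if $C_1\ge\frac94C'$. Fixing first $C_1$ and then $\omega$ completes the proof.\qed

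\begin{thebibliography}{99}\small

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{ALM} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274:3003--3032, 2018.

\bibitem{BT} H.~H. Bauschke and T.~T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025. See also arXiv:2602.00544, 2026.

\bibitem{Berg} E.~van den Berg. A hybrid quasi-Newton projected-gradient method with application to Lasso and basis-pursuit denoise. arXiv:1611.05483, 2016. Journal version in \emph{Math. Program. Comput.}, doi:10.1007/s12532-019-00163-5.

\bibitem{BF} E.~van den Berg and M.~P. Friedlander. Probing the Pareto frontier for basis pursuit solutions. \emph{SIAM J. Sci. Comput.}, 31:890--912, 2008.

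\bibitem{BMR} E.~G. Birgin, J.~M. Mart\'inez, and M.~Raydan. Nonmonotone spectral projected gradient methods on convex sets. \emph{SIAM J. Optim.}, 10:1196--1211, 2000.

\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.

\bibitem{BM} J.~V. Burke and J.~J. Mor\'e. Exposing constraints. \emph{SIAM J. Optim.}, 4:573--595, 1994.

\bibitem{DW} J.~G. Dai and R.~J. Williams. Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons. \emph{Theory Probab. Appl.}, 40:1--40, 1995.

\bibitem{DJYZ} L.~Ding, Q.~Jin, J.~Yang, and B.~Zhou. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

\bibitem{HZ} W.~W. Hager and H.~Zhang. An active set algorithm for nonlinear optimization with polyhedral constraints. arXiv:1606.01992, 2016.

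\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{LN} D.~C. Liu and J.~Nocedal. On the limited memory BFGS method for large scale optimization. \emph{Math. Program.}, 45:503--528, 1989.

\bibitem{LT} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.}, 46:157--178, 1993.

\bibitem{Mannel} F.~Mannel. A globalization of L-BFGS and the Barzilai--Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805, 2024.

\bibitem{Meshulam} R.~Meshulam. On products of projections. \emph{Discrete Math.}, 154:307--310, 1996.

\bibitem{NNG} I.~Necoara, Yu.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.}, 175:69--107, 2019.

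\bibitem{NW} J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{Powell} M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM--AMS Proceedings 9, pages 53--72, 1976.

\bibitem{QTPQ} Y.~Qian, T.~Tao, S.~Pan, and H.~Qi. GLL-type nonmonotone descent methods revisited under Kurdyka--\L ojasiewicz property. arXiv:2504.11385, 2025.

\end{thebibliography}
\end{document}
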